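# Repaying Regret with Forward Regret: A Renorming Theorem for UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an online algorithm can *repay* its regret, meaning that its forward regret never exceeds a constant minus the positive part of its regret. We study linear losses on the unit ball of a Banach space. We show that a space has an equivalent norm permitting repayment if and only if it has the UMD property. The main step is a renorming theorem: every UMD space has a norm, arbitrarily close to the given one, in which martingale transforms are controlled around every centre. Renorming cannot be avoided. In every infinite-dimensional space, Hilbert space included, an arbitrarily small change of norm forces regret plus forward regret to be $\Omega(\sqrt T)$. The $\ell_p$ and Schatten norms with $1<p<\infty$ need no change, and on their balls the sum is bounded independently of horizon and dimension.

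## 1 Introduction

The geometry behind vanishing regret is well understood. For linear losses on a unit ball, vanishing regret is possible exactly when the space has an equivalent uniformly convex norm [13, 15]. Much less is known about the geometry behind *forward regret*, the regret of a player who is charged for each loss at the point chosen just after seeing it.

Saha, Jain and Tewari [14] introduced forward regret $\mathcal{FR}$. They showed that it differs from the regret $\mathcal R$ by at most the total movement $\mathcal S$ of the iterates, when losses are 1-Lipschitz. Their analysis needs only that $\mathcal{FR}$ is not too large. But a look-ahead can beat the best fixed point, so $\mathcal{FR}$ can be negative. We ask on which decision sets it can always be made as negative as the regret is positive:
$$\mathcal{FR}(T)\le B-\max\{\mathcal R(T),0\}\qquad\text{for all }T\text{ and all losses}.\tag{1}$$
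Such an algorithm also satisfies $\mathcal R\le(\mathcal S+B)/2$, so its movement alone certifies its regret.

The sum $\mathcal R+\mathcal{FR}$ has been studied under the name *alternating regret*. It is bounded on polytopes [16, 18], and is $O(\log T)$ on Euclidean balls [3]. To our knowledge, no earlier work asks which spaces have a ball on which it is bounded.

The difficulty is that the player must stay inside the ball. Scaling back an algorithm that overshoots by a factor $1+\varepsilon$ may cost order $\varepsilon T$. The answer therefore depends on the exact shape of the ball, and no isomorphic invariant guarantees (1) in infinite dimensions (Theorem 6). We identify an isometric condition that does guarantee it (Theorem 4). We then prove that a space can be renormed to meet this condition exactly when it is UMD (Theorem 2), and that UMD is necessary for (1) (Theorem 3). This gives a counterpart for UMD spaces of the Enflo–Pisier renorming theorem [4, 13].

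Sections 2 and 3 give the definitions, and Section 4 discusses earlier work. Section 5 contains the characterization and the renorming theorem. Section 6 constructs the algorithm, Section 7 applies it to standard norms, and Section 8 constructs bad norms. Section 9 concludes.

## 2 Martingale Transforms and Bregman Divergences

Unless stated otherwise, random sequences live on finite filtered probability spaces with $\mathcal F_0$ trivial. Martingales start at zero. If $M=\sum_k m_k$ is a sum of martingale differences, a *transform* of $M$ is a sum $\tilde M=\sum_k\theta_km_k$ with constants $\theta_k\in[-1,1]$.

**Definition 1.** Let $1<p<\infty$. A Banach space $X$ is *UMD* if there is a constant $\beta$ such that $\mathbb E\|\tilde M\|^p\le\beta^p\,\mathbb E\|M\|^p$ for all $X$-valued $M$ and all transforms $\tilde M$. The least such constant is $\beta_p(X)$.

We use the following facts from [8, Chapters 4 and 5].

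- The property does not depend on $p$.
- The constant is unchanged if one allows only $\theta_k=\pm1$ and Paley–Walsh martingales, which are those generated by fair coin tosses.
- UMD spaces are reflexive, and $\beta_2(X^*)=\beta_2(X)$.
- The spaces $L_p$ and the Schatten classes $S_p$ are UMD for $1<p<\infty$.

**Definition 2.** For a Gateaux differentiable convex function $f$, the *Bregman divergence* at $x$ in direction $h$ is
$$D_x(h)=f(x+h)-f(x)-\langle h,f'(x)\rangle.$$

It is nonnegative and convex in $h$, and vanishes at $h=0$.

All spaces are real. We write $\|\cdot\|$ for both a norm and its dual, $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ for a random vector $Z$.

## 3 Setup

Let $\mathcal W$ be a Banach space with unit ball $\mathcal C$ and dual $X$. In round $t$:

- The player chooses $w_t\in\mathcal C$.
- The adversary reveals $g_t\in X$ with $\|g_t\|\le1$.
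- The player loses $-\langle g_t,w_t\rangle$.

With $G_T=\sum_{t\le T}g_t$, the regret and forward regret are
$$\mathcal R(T)=\|G_T\|-\sum_{t=1}^T\langle g_t,w_t\rangle,\qquad \mathcal{FR}(T)=\|G_T\|-\sum_{t=1}^T\langle g_t,w_{t+1}\rangle.$$
Put $g_0=g_{T+1}=0$ and $e_t=g_{t-1}+g_t$. Then
$$\mathcal R(T)+\mathcal{FR}(T)=\Big\|\sum_{t=1}^{T+1}e_t\Big\|-\sum_{t=1}^{T+1}\langle e_t,w_t\rangle.\tag{2}$$
Against a random adapted sequence $(g_t)$, every algorithm, even a randomized one, therefore has
$$\mathbb E[\mathcal R(T)+\mathcal{FR}(T)]\ge\mathbb E\Big\|\sum_{t=1}^{T+1}e_t\Big\|-\sum_{t=1}^{T+1}\mathbb E\|\mathbb E_{t-1}e_t\|.\tag{3}$$

Condition (1) bounds $\mathcal R+c\,\mathcal{FR}$ for all $c\ge1$ at once. No weight $0\le c<1$ is possible, even on $[-1,1]$. To see this, take a stationary Markov chain of signs with $\mathbb E_{t-1}g_t=-cg_{t-1}$. Then $\mathbb E[\mathcal R+c\,\mathcal{FR}]\ge\mathbb E|G_T|-1$, which is $\Omega(\sqrt T)$ by the central limit theorem for Markov chains.

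## 4 Related Work

Alternating regret arose in the study of two-player games [17]. Cevher et al. [3] bounded it against adversarial linear losses, obtaining $O(\log T)$ on the Euclidean ball. Hait et al. [6] treated convex losses and wrote it as $\mathcal R+\mathcal{FR}$, calling the second term cheating regret.

The best general results are due to Tao and Zheng [16] and Zhang [18]. They obtain $\Theta(\log d)$ on the simplex and $\Theta(d\log(1+T/d))$ for bounded convex losses in dimension $d$. For linear losses on a polytope with $N$ vertices, [16] gives $O(\log N)$. Both papers use concave corrections of the exponential weights potential. In contrast, our bounds involve neither the dimension nor the horizon.

Burkholder [2] characterized UMD spaces through biconcave functions of two variables. Foster, Rakhlin and Sridharan [5] brought these functions to online learning, to obtain regret bounds in terms of empirical Rademacher complexity. Our potential in Section 6.3 follows Burkholder's method. The new issue is that its supergradients must lie in the unit ball itself.

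The proof of Theorem 2 borrows two ideas. One is the decoupling argument of McConnell and Hitczenko (see [11] and [8, Section 4.4]). The other is the splitting of a Markov path into forward and backward martingales, due to Lyons and Zheng [10] and used in Banach spaces by Naor et al. [12].

## 5 Three conditions on a norm

We consider the following conditions on $\mathcal W$ and its dual $X$.

- **UMD.** The constant $\beta_2(X)$ is finite.

- **Shift-unconditionality.** Let $1<p<\infty$ and $\Lambda\ge1$. The norm of $X$ is *$(p,\Lambda)$-shift-unconditional* if, for all $x\in X$, all martingales $M$ and all transforms $\tilde M$,
$$\mathbb E\|x+\tilde M\|^p\le\mathbb E\|x+\Lambda M\|^p.\tag{4}$$
The case $x=0$ is the UMD inequality. Since no constant multiplies $x$, condition (4) also constrains the curvature of the norm at every point and scale.

- **Repayment.** Some deterministic algorithm on $\mathcal C$ satisfies (1) for a finite constant $B$.

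### 5.1 Connections between the three conditions

Up to renorming, the three conditions coincide.

**Theorem 1.** *For a Banach space $\mathcal W$, the following are equivalent.*

1. *$\mathcal W$ is UMD.*
2. *Its dual has an equivalent shift-unconditional norm.*
3. *Repayment is possible on the ball of some equivalent norm.*
4. *For some equivalent norm, the minimax value of $\mathcal R(T)+\mathcal{FR}(T)$ is bounded in $T$.*

*The norm in 3 can be chosen within a factor $1+\delta$ of the original one, for any $\delta>0$, with $B$ depending only on $\delta$ and $\beta_2(\mathcal W)$.*

*Proof.* Theorem 2 with $p=2$ gives $1\Rightarrow2$. Under 2 the space is reflexive, so the new norm is a dual norm, and Theorem 4 gives 3. These two theorems also give the final claim. The implication $3\Rightarrow4$ is immediate, and Theorem 3 gives $4\Rightarrow1$. ∎

Some uniformly convex spaces are not UMD [1]. They admit vanishing regret, but no equivalent norm on them admits repayment.

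**Theorem 2.** *Let $X$ be UMD, $1<p<\infty$, $\beta=\beta_p(X)$ and $0<\delta<1$. There is a $(p,2\beta^3/\delta)$-shift-unconditional norm $\|\cdot\|'$ on $X$ with $\|x\|\le\|x\|'\le\|x\|/(1-\delta)$.*

*Proof.* Condition (4) is a family of linear inequalities in the function $\|\cdot\|^p$. We turn any certificate of infeasibility into a Markov chain, and contradict it by reading the chain in both directions of time.

Put $\Lambda=2\beta^3/\delta$ and $C=(1-\delta)^{-p}$. Let $\mathcal K$ be the set of functions $f:X\to\mathbb R$ with $\|z\|^p\le f(z)\le C\|z\|^p$. It is convex, and compact in the product topology. A *test* is a triple $(x,Y',Y)$ with $Y'=\tilde M$ and $Y=\Lambda M$ for some martingale and transform. A function passes the test if $\mathbb Ef(x+Y')\le\mathbb Ef(x+Y)$. We first show that some $f\in\mathcal K$ passes all tests.

**Separation.** Suppose not. By compactness, finitely many tests $(x_j,Y_j',Y_j)$ have no common solution in $\mathcal K$. By separation in finite dimensions, there are weights $\lambda_j\ge0$ such that
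$$\pi(z)=\sum_j\lambda_j\big[\mathbb P(x_j+Y_j'=z)-\mathbb P(x_j+Y_j=z)\big]$$
satisfies $\sum_z\pi(z)f(z)>0$ for all $f\in\mathcal K$. The positive and negative parts $\pi_\pm$ have the same nonzero mass, which we normalize to one. Choosing $f$ minimal where $\pi>0$ and maximal elsewhere gives
$$\sum_z\pi_+(z)\|z\|^p>C\sum_z\pi_-(z)\|z\|^p.\tag{5}$$

**The chain.** Form a finite network whose vertices are the tests $j$, the points $z$ occurring in them, and one further vertex $o$. Its edges carry the following flows.

| Edge | Flow |
|---|---|
| $o\to z$ | $\pi_+(z)$ |
| $z\to j$ | $\lambda_j\,\mathbb P(x_j+Y_j'=z)$ |
| $j\to z$ | $\lambda_j\,\mathbb P(x_j+Y_j=z)$ |
| $z\to o$ | $\pi_-(z)$ |

Inflow equals outflow at every vertex. Consider the Markov chain that follows edges in proportion to their flows. The total outflows form an invariant measure, so $o$ is recurrent and its return time has exponential tails. Let
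$$o,\ z_0,\ j_1,\ z_1,\ \dots,\ j_N,\ z_N,\ o$$
be one excursion. Its probability is the product of its edge flows divided by the product of the total outflows of the vertices it leaves. Hence the reversed excursion is distributed as an excursion of the reversed network. In particular, $z_0\sim\pi_+$ and $z_N\sim\pi_-$.

Put $F_i=z_i-x_{j_i}$ and $H_i=z_{i-1}-x_{j_i}$, with sums $F$ and $H$. Then
$$z_N=z_0+F-H.$$
Given the path up to $j_i$, the increment $F_i$ has the law of $Y_{j_i}$. When the path is read from its end, the $H$-increment at each test $j$ has conditional law $Y_j'$. So $F$ is a martingale sum in forward time, and $H$ is one in backward time.

**Decoupling.** Given the excursion, draw independent vectors $\hat F_i\sim Y_{j_i}$ and $\hat H_i\sim Y'_{j_i}$, with sums $\hat F$ and $\hat H$. We may regard $\hat F_i$ as drawn on arrival at $j_i$. Given the past at that moment, $F_i$ and $\hat F_i$ are independent, identically distributed and centred. Therefore
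$$\tfrac12(F_1+\hat F_1),\ \tfrac12(F_1-\hat F_1),\ \tfrac12(F_2+\hat F_2),\ \dots,$$
continued by zeros after the excursion ends, is a martingale difference sequence. Its sum is $F$, and changing every second sign gives $\hat F$.

Applying UMD to finite truncations and passing to the limit, we get $\|\hat F\|_p\le\beta\|F\|_p$. The sign change is its own inverse, so the same argument in backward time gives $\|H\|_p\le\beta\|\hat H\|_p$.

Now condition on the excursion and concatenate independent copies of the martingales that define tests $j_1,\dots,j_N$. Applying UMD to this concatenation gives $\|\hat H\|_p\le(\beta/\Lambda)\|\hat F\|_p$. Altogether,
$$\|H\|_p\le\frac{\beta^3}{\Lambda}\|F\|_p=\frac\delta2\|F\|_p.$$
Since $\mathbb E[F\mid z_0]=0$, we have $\|z_0\|_p\le\|z_0+F\|_p$, and so $\|F\|_p\le2\|z_0+F\|_p$. Thus
$$\|z_N\|_p\ge(1-\delta)\|z_0+F\|_p\ge(1-\delta)\|z_0\|_p,$$
which contradicts (5).

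**The norm.** The functions in $\mathcal K$ that pass all tests now form a nonempty compact convex set. The commuting continuous affine maps $f\mapsto|t|^{-p}f(t\,\cdot)$, for $t\ne0$, preserve this set. By the Markov–Kakutani theorem they have a common fixed point $f$, which is even and $p$-homogeneous. The tests with $\tilde M=0$ show that $f$ is convex. Hence $f^{1/p}$ is the gauge of the symmetric convex set $\{f\le1\}$, and is the required norm. ∎

We next show that UMD is necessary.

**Theorem 3.** *Suppose that for each $T$ some algorithm guarantees $\mathbb E[\mathcal R(T)+\mathcal{FR}(T)]\le B$. Then $\beta_2(X)\le193(B+2)$.*

*Proof.* Put $V=B+2$.

**Bounded martingales.** Let $(Z_t)$ be a martingale in the unit ball of $X$, and play $g_t=(-1)^tZ_t$. Then $e_t=(-1)^t(Z_t-Z_{t-1})$ for $t\le T$, and $\|e_{T+1}\|\le1$. By (3),
$$\mathbb E\Big\|\sum_{t\le T}(-1)^t(Z_t-Z_{t-1})\Big\|\le V.$$
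Inserting zero differences extends this bound to every fixed sequence of signs.

**Extrapolation.** We follow Burkholder's good-$\lambda$ argument [2]. Let $(Z_k)_{k\le n}$ be any Paley–Walsh martingale, with differences $m_k$, so that $\|m_k\|$ is predictable. Let $\tilde Z$ be a transform by signs, and let stars denote maximal norms.

Fix $\lambda>0$ and put $\eta=1/(34V)$. Let $\mu$ be the first $k$ with $\|\tilde Z_k\|>\lambda$. Let $\sigma$ be the first $k$ with
$$\|\tilde Z_k\|>2\lambda,\quad\text{or}\quad\|Z_k\|>\eta\lambda,\quad\text{or}\quad\|m_{k+1}\|>2\eta\lambda.$$
Either time is infinite if no such $k$ exists. The martingale $W$ with differences $\mathbf 1_{\mu<k\le\sigma}m_k$ is bounded by $4\eta\lambda$. Applying the first step conditionally on $\mathcal F_\mu$ gives
$$\mathbb E\|\tilde W_n\|\le4\eta\lambda V\,\mathbb P(\tilde Z^*>\lambda).$$
If $\tilde Z^*>2\lambda$ and $Z^*\le\eta\lambda$, then $\|\tilde W_n\|\ge(1-2\eta)\lambda$. Markov's inequality therefore gives
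$$\mathbb P(\tilde Z^*>2\lambda)\le\tfrac18\mathbb P(\tilde Z^*>\lambda)+\mathbb P(Z^*>\eta\lambda).$$
Integrating against $2\lambda\,d\lambda$ and using Doob's inequality, we obtain
$$\|\tilde Z_n\|_2\le2\sqrt8\,\eta^{-1}\|Z_n\|_2\le193V\|Z_n\|_2.\qquad∎$$

## 6 Unified analysis of shift-unconditional norms

**Theorem 4.** *If the norm of $X$ is $(p,\Lambda)$-shift-unconditional, then a deterministic algorithm on $\mathcal C$ satisfies (1), with $B$ depending only on $p$ and $\Lambda$.*

The proof has three steps. We first show that Bregman divergences decay superlinearly along every line. We use this to bound the right side of (3) for every adversary. Minimax duality then produces the algorithm.

### 6.1 Decay of Bregman divergences

**Lemma 1.** *Under (4), the function $f=\|\cdot\|^p$ is Gateaux differentiable. There is $\alpha=\alpha(\Lambda)\in(0,1]$ such that, for all $x,h$ and all $|\mu|\le1/\Lambda$,*
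$$D_x(-h)\le D_x(\Lambda h),\qquad D_x(\mu h)\le4(\Lambda|\mu|)^{1+\alpha}D_x(h).$$

*Proof.* The function $\phi(t)=f(x+th)+f(x-th)-2f(x)$ is even and convex, and $\phi(t)/t$ is nondecreasing for $t>0$. By (4), $\mathbb E\phi(\tilde M)\le\mathbb E\phi(\Lambda M)$ for real martingales $M$.

Real martingale transforms are unbounded on $L_1$, so we can fix one with $\mathbb E|\tilde M|\ge2\Lambda\mathbb E|M|>0$. Scale it so that the nonzero values of $|\tilde M|$ are at least one, and let $b=\max\{2,\Lambda\|M\|_\infty\}$. Then
$$\phi(1)\,\mathbb E|\tilde M|\le\mathbb E\phi(\tilde M)\le\mathbb E\phi(\Lambda M)\le\frac{\phi(b)}b\,\Lambda\mathbb E|M|.$$
Hence $\phi(1)\le\phi(b)/(2b)$. Since $h$ is arbitrary, dividing $t$ by $b$ at least halves $\phi(t)/t$. With $\alpha=\log_b2$, this gives
$$\phi(\lambda t)\le2\lambda^{1+\alpha}\phi(t)\qquad(0\le\lambda\le1).$$
In particular $\phi(t)=o(t)$, so $f$ is Gateaux differentiable. Linear terms have mean zero, so (4) can be rewritten as
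$$\mathbb ED_x(\tilde M)\le\mathbb ED_x(\Lambda M).\tag{6}$$

Let $M$ equal $h$ with probability $\varepsilon$ and $-\varepsilon h/(1-\varepsilon)$ otherwise. Taking $\tilde M=-M$ in (6) gives $\varepsilon D_x(-h)\le\varepsilon D_x(\Lambda h)+o(\varepsilon)$, which proves the first inequality. It follows that $\phi(1/\Lambda)\le2D_x(h)$. The second inequality now follows from $D_x(\mu h)\le\phi(|\mu|)$. ∎

### 6.2 The adversary's gain

**Lemma 2.** *Under (4), there is $B=B(p,\Lambda)$ with the following property. If $e_1,\dots,e_n$ is adapted and $\|\sum_{k\le t}(-1)^ke_k\|\le1$ for all $t$, then*
$$\mathbb E\Big\|\sum_te_t\Big\|\le\sum_t\mathbb E\|\mathbb E_{t-1}e_t\|+B.$$

*Proof.* Write $s_t=\sum_{k\le t}e_k$, $a_t=\mathbb E_{t-1}e_t$ and $m_t=e_t-a_t$. Then $\|e_t\|,\|a_t\|\le2$ and $\|m_t\|\le4$. Set
$$K=2^{p+1}(24\Lambda^2)^2,\qquad\kappa=\tfrac12K^{-1/\alpha},\qquad\rho=2+2K/\kappa.$$
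Note that $\kappa\le1/(4608\Lambda^4)$.

**Blocks.** We divide time into consecutive blocks. Suppose a block starts at a stopping time $\tau<n$, and put $r=\|s_\tau\|$. If $r\le\rho-2$, the block is a single step. Otherwise it ends at the first $\tau'>\tau$ such that
$$L:=\sum_{\tau<t\le\tau'}\|a_t\|\ge\kappa r,\quad\text{or}\quad\Big\|\sum_{\tau<t\le\tau'}m_t\Big\|\ge8\Lambda\kappa r,\quad\text{or}\quad\tau'=n.$$

Consider a block of the second kind, for which $\kappa r\ge4$. Until the last paragraph, expectations are conditional on $\mathcal F_\tau$ and sums run over the block. Put $r'=\|s_{\tau'}\|$ and
$$M=\frac1r\sum m_t,\quad\tilde M=\frac1r\sum(-1)^tm_t,\quad A_0=\frac1r\sum_{t\text{ even}}a_t,\quad A_1=\frac1r\sum_{t\text{ odd}}a_t.$$
Let $A=A_0+A_1$. The hypothesis gives
$$\tilde M=\Delta-A_0+A_1\qquad\text{with }\|\Delta\|\le2/r.\tag{7}$$
The stopping rule gives $L\le\kappa r+2$ and $\|M\|\le8\Lambda\kappa+4/r$. Hence $A_0$, $A_1$ and $\tilde M$ have norm at most $2\kappa$, and
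$$|r'-r|/r\le\|M+A\|\le11\Lambda\kappa\le\tfrac12.\tag{8}$$
Since $M$ is a transform of $\tilde M$, (4) at the origin gives $\|M\|_p\le2\Lambda\kappa$. The second stopping condition thus has probability at most $1/4$. With $q=\mathbb P(\tau'=n)$, we get
$$\mathbb EL\ge\kappa r\,(\tfrac34-q).\tag{9}$$

**Local geometry.** Let $x=s_\tau/r$ and $D=D_x$. Let $w$ be the derivative of the norm at $x$, so that $\|w\|=\langle x,w\rangle=1$. Define
$$\gamma(y)=\|y\|-\langle y,w\rangle,\qquad Py=y-\langle y,w\rangle x.$$
The function $\gamma$ is nonnegative and sublinear, with $\gamma(x)=0$. For $h\in\ker w$ we have $\gamma(x+h)=\|x+h\|-1$ and $D(h)=\|x+h\|^p-1$. Hence $\gamma(x+h)\le D(h)$, and $D(h)\le2^p\gamma(x+h)$ if $\|h\|\le1$.

Now let $\|y\|\le1/2$. Apply $\gamma$ to the identities
$$x+y=\tfrac12(x+2Py)+\big(\tfrac12+\langle y,w\rangle\big)x,\qquad x+Py=y+\big(1-\langle y,w\rangle\big)x.$$
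This gives
$$\gamma(x+y)\le\tfrac12D(2Py),\qquad D(Py)\le2^p\gamma(y).\tag{10}$$
If $\|y\|\le\eta\le2\kappa$ and $|\lambda|\le12\Lambda$, we may apply Lemma 1 with $h=P(y/(2\eta))$ and $\mu=2\eta\lambda$. Together with (10), it yields
$$D(\lambda Py)\le K\eta^\alpha\gamma(y).$$
Taking $\eta=2\kappa$ and then $\eta=2/r$, we obtain, for $|\lambda|\le12\Lambda$,
$$D(\lambda PA_i)\le\gamma(A_i),\qquad D(\lambda P\Delta)\le8Kr^{-1-\alpha}.\tag{11}$$

**One block.** Let $\Gamma=\frac1r\sum\gamma(a_t)$, so that $\gamma(A_0)+\gamma(A_1)\le\Gamma$. By the definition of $\gamma$,
$$(r'-r-L)/r=\gamma(x+M+A)+\langle M,w\rangle-\Gamma.$$
We use (10) and convexity, then (6), and finally (7), convexity and (11):
$$\begin{aligned}
\mathbb E\gamma(x+M+A)&\le\tfrac14\mathbb ED(4PM)+\tfrac14\mathbb ED(4PA)\\
&\le\tfrac14\mathbb ED(4\Lambda P\tilde M)+\tfrac14\mathbb ED(4PA)\\
&\le\tfrac1{12}\big(8Kr^{-1-\alpha}+\mathbb E\Gamma\big)+\tfrac18\mathbb E\Gamma.
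\end{aligned}$$
Since $\mathbb EM=0$, it follows that
$$\mathbb E[r'-r-L]\le Kr^{-\alpha}.\tag{12}$$

**Summing over blocks.** Let $\Psi(u)=u+\rho^{1+\alpha}/(\alpha u^\alpha)$ for $u\ge\rho$, and $\Psi(u)=\Psi(\rho)$ for $u\le\rho$. Then $\Psi(u)\ge u$, and $\Psi'(r)=1-\omega$ with $\omega=\min\{1,(\rho/r)^{1+\alpha}\}$. On $[r/2,\infty)$, the derivative $\Psi'$ is Lipschitz with constant $16\omega/r$. By (8),
$$\Psi(r')-\Psi(r)\le(1-\omega)(r'-r)+968\Lambda^2\kappa^2\omega r\le(1-\omega)(r'-r)+\tfrac14\omega\kappa r.$$
Also $\omega r^{1+\alpha}\ge\rho-2$, so $Kr^{-\alpha}\le\frac12\omega\kappa r$. Combining these bounds with (9), (12) and $\omega r\le\rho$ gives
$$\mathbb E[\Psi(r')-\Psi(r)-L]\le\omega\kappa r\Big(\tfrac12-\big(\tfrac34-q\big)+\tfrac14\Big)\le\rho q.$$

The same upper bound holds for blocks of the first kind, on which $\Psi$ does not change. Exactly one block ends at $n$, so the values of $q$ have expected sum one. Summing over blocks proves the lemma with $B=\Psi(0)+\rho=\rho(2+1/\alpha)$. ∎

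### 6.3 The algorithm

*Proof of Theorem 4.* For $x,y\in X$ with $\|x-y\|\le1$, define
$$U(x,y)=\sup\ \mathbb E\Big[\|Z_{n-1}+Z_n\|-\sum_{t=1}^n\|\mathbb E_{t-1}Z_t-Z_{t-2}\|\Big].$$
The supremum is over $n\ge0$ and adapted sequences with $Z_{-1}=x$, $Z_0=y$ and $\|Z_t-Z_{t-1}\|\le1$.

The increments $e_t=Z_t-Z_{t-2}$ have alternating partial sums $(-1)^t(Z_t-Z_{t-1})-(y-x)$. By Lemma 2 and scaling,
$$\|x+y\|\le U(x,y)\le\|x+y\|+2B,\qquad U(0,0)\le B.$$
The map $z\mapsto U(z,z)$ is a supremum of convex functions, so it is convex.

Let $Z$ be finitely valued with $\|Z-y\|\le1$. Take $Z_1=Z$ and continue nearly optimally, padding to a common length with the costless moves $Z_t=Z_{t-2}$. This shows that
$$\mathbb EU(y,Z)\le U(x,y)+\|\mathbb EZ-x\|.\tag{13}$$
Taking $Z=x$ shows that $U$ is symmetric. Taking $\mathbb EZ=x$ then shows that it is concave in each variable.

By (4) the space is reflexive, so $\mathcal C$ is weakly compact. Apply the minimax theorem to (13) on each finite set of values of $Z$, and then use compactness. We obtain $w(x,y)\in\mathcal C$ such that
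$$U(y,z)\le U(x,y)+\langle z-x,w(x,y)\rangle\qquad\text{whenever }\|z-y\|\le1.\tag{14}$$
The algorithm plays $w_{t+1}=w(G_{t-1},G_t)$, where $G_{-1}=G_0=0$. It does not need to know $T$.

**Regret plus forward regret.** Put $G_{T+1}=G_T$, and sum (14) over the triples $(G_{t-2},G_{t-1},G_t)$. This gives
$$2\|G_T\|\le U(G_T,G_T)\le B+\sum_{t=1}^{T+1}\langle e_t,w_t\rangle.$$
By (2), $\mathcal R(T)+\mathcal{FR}(T)\le B$.

**Forward regret.** Let $v=(x+y)/2$. Concavity in each variable and convexity on the diagonal give
$$U(x,x)+2U(x,y)+U(y,y)\le4U(v,v)\le2U(x,x)+2U(y,y).$$
Combining this with (14) at $z=y$,
$$\langle y-x,w(x,y)\rangle\ge U(y,y)-U(x,y)\ge\tfrac12\big(U(y,y)-U(x,x)\big).$$
These terms telescope along $(G_t)$, so $\sum_{t\le T}\langle g_t,w_{t+1}\rangle\ge\|G_T\|-B/2$. Thus $\mathcal{FR}(T)\le B/2$. The two bounds together give (1). ∎

## 7 Examples

We apply Theorem 4 to the vector spaces $\ell_p^d$ and to the Schatten classes $S_p^d$ of $d\times d$ matrices.

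**Theorem 5.** *For each $1<p<\infty$, repayment is possible on the unit balls of $\ell_p^d$ and $S_p^d$, with a constant $B_p$ independent of $d$.*

*Proof.* These families are closed under duality, so it suffices to verify (6) for each of their norms, with $\Lambda$ depending only on $p$.

**The case $p\ge2$.** For scalars, with constants depending only on $p$,
$$|s+h|^p-|s|^p-p|s|^{p-2}sh\ \asymp\ |s|^{p-2}h^2+|h|^p.$$
Integrating, we find that in any $L_p$ space the function $f=\|\cdot\|^p$ satisfies
$$D_x(h)\asymp Q_x(h)+\|h\|^p,\qquad Q_x(h)=\frac{d^2}{dt^2}f(x+th)\Big|_{t=0}.\tag{15}$$
This statement involves only the plane spanned by $x$ and $h$. Heinävaara [7] proved that every two-dimensional real subspace of $S_p$ embeds isometrically in $L_p$, so (15) holds in $S_p^d$ too.

In both spaces $f$ is twice differentiable. For matrices, this follows by applying to the symmetric dilation the theorem of [9] that a twice differentiable symmetric function of the eigenvalues is twice differentiable. Thus $Q_x$ is a nonnegative quadratic form.

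Orthogonality of martingale differences gives $\mathbb EQ_x(\tilde M)\le\mathbb EQ_x(M)$, and UMD gives $\mathbb E\|\tilde M\|^p\le\beta_p^p\,\mathbb E\|M\|^p$. Replacing $M$ by $\Lambda M$ multiplies both terms on the right of (15) by at least $\Lambda^2$. So (6) holds for a sufficiently large $\Lambda=\Lambda(p)$.

**The case $p<2$.** We show that (6) passes to the dual space. Normalize $f$ as $\|\cdot\|^{p'}/p'$, where $p'>2$ is the conjugate exponent. The Bregman divergence $D^*$ of $f^*$ at $f'(x)$ is the convex conjugate of $D_x$, and every dual point has the form $f'(x)$.

Let $\mathsf TZ=(2\Lambda^2)^{-1}\sum_k\theta_k(\mathbb E_kZ-\mathbb E_{k-1}Z)$. By (6), Lemma 1 and Jensen's inequality, every random vector $Z$ satisfies
$$\mathbb ED_x(\mathsf TZ)\le\mathbb ED_x\Big(\frac{Z-\mathbb EZ}{2\Lambda}\Big)\le\tfrac12\mathbb ED_x(Z)+\tfrac12D_x(\mathbb EZ)\le\mathbb ED_x(Z).$$
The operator $\mathsf T$ is self-adjoint. For a random vector $W$ in the dual space, we therefore have
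$$\mathbb ED^*(\mathsf TW)=\sup_Z\mathbb E\big[\langle\mathsf TZ,W\rangle-D_x(Z)\big]\le\mathbb ED^*(W).$$
Taking $W=2\Lambda^2M$ gives (6) in the dual space, with constant $2\Lambda^2$. ∎

For $p=2$, this removes the factor $\log T$ from the bound of [3]. For other $p$, it replaces the general bound $O(d\log(1+T/d))$ of [16, 18] by a constant. The range of $p$ is exact by Theorem 3, because the UMD constants of $\ell_1^d$ and $\ell_\infty^d$ are unbounded in $d$ [8].

## 8 Analysis of perturbed norms

Theorem 1 shows that norms permitting repayment are dense in a UMD space. In infinite dimensions, norms that forbid it are dense too.

**Theorem 6.** *Let $\mathcal W$ be infinite-dimensional and $0<\delta<1$. There is a norm on $\mathcal W$, whose dual lies between $1-\delta$ and $1+\delta$ times the original dual norm, with the following property. For every even $T$, every algorithm on its ball can be forced to have*
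$$\mathbb E[\mathcal R(T)+\mathcal{FR}(T)]\ge\delta^2\sqrt T/91.$$

*Proof.* We give the ball a small flat face that contains cubes of all dimensions.

**The norm.** Choose unit vectors $u_0\in\mathcal W$ and $\xi_0\in X$ with $\langle\xi_0,u_0\rangle=1$. Dvoretzky's theorem and Mazur's basic sequence construction give subspaces $F_1,F_2,\dots$ of $\ker\xi_0$, with $F_d$ 2-isomorphic to $\ell_2^d$. They can be chosen to form a Schauder decomposition of their closed span, with constant at most 2.

Choose a basis $(u_{d,i})_{i\le d}$ of each $F_d$ such that $\frac12|a|\le\|\sum_ia_iu_{d,i}\|\le|a|$, where $|a|$ is the Euclidean norm. The coordinate functionals have norm at most 8 on the closed span. Extend them by Hahn–Banach, and subtract multiples of $\xi_0$ so that they vanish at $u_0$. This gives biorthogonal functionals $\xi_{d,i}$ of norm at most 16. Define
$$\|g\|'=\max\Big\{(1-\delta)\|g\|,\ \ |\langle g,u_0\rangle|+\sup_d\frac{\delta}{\sqrt d}\sum_{i\le d}|\langle g,u_{d,i}\rangle|\Big\}.$$
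This norm is weak\* lower semicontinuous, so it is a dual norm. It lies between $(1-\delta)\|g\|$ and $(1+\delta)\|g\|$.

**The adversary.** Let $T=2d$ and $\eta=\delta/16$. With independent uniform signs $\sigma_i$, play
$$g_{2i-1}=\tfrac14(\xi_0+\eta\sigma_i\xi_{d,i}),\qquad g_{2i}=\tfrac14\xi_0.$$
These vectors satisfy $\|g_t\|'\le1$. The vector $4\mathbb E_{t-1}e_t$ equals $\xi_0$ at $t=1$ and $t=T+1$, and equals $2\xi_0$ at the other odd times. At $t=2i$ it equals $2\xi_0+\eta\sigma_i\xi_{d,i}$, whose new norm is $2+\delta\eta/\sqrt d$. Hence
$$4\sum_t\|\mathbb E_{t-1}e_t\|'=2T+\delta\eta\sqrt d,\qquad4\Big\|\sum_te_t\Big\|'\ge2T+2\delta\eta\sqrt d.$$
By (3), $\mathbb E[\mathcal R(T)+\mathcal{FR}(T)]\ge\delta\eta\sqrt d/4\ge\delta^2\sqrt T/91$. ∎

## 9 Conclusion

Vanishing regret characterizes the spaces that have a uniformly convex norm. Repayment of regret by forward regret characterizes, up to renorming, the smaller class of UMD spaces, and shift-unconditionality plays the part of uniform convexity.

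Our results concern linear losses and are existence results. The norm comes from a compactness argument, the algorithm comes from a value function, and the constants are far from optimized. We do not claim that the algorithm is efficient, or that its regret alone is sublinear.

Two questions remain open. The first is to describe exactly which balls permit repayment. Shift-unconditionality is sufficient, but it is not necessary for a bounded sum, as polytopes show. The second concerns weights $c>1$: can every uniformly convex space be renormed so that $\mathcal R+c\,\mathcal{FR}$ is bounded?
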